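# COMMON KNOWLEDGE AND DECISION LEARNABILITY IN FLUCTUATING POPULATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a sender who learns which signal to use from noisy aggregate responses. When the population is fixed, targeted messages can recover the class composition that public messages conceal. We show that this remedy fails when cohorts vary from round to round, however slightly. Our setting is a nondegenerate quadratic congestion game with a binary state, two types of unequal curvature, unequally valued classes, and Gaussian feedback. Compositions are drawn independently from an unknown law. Each experiment has a *common variance*, the variance of the state's posterior mean given common knowledge. Suppose that no single value of this variance supplies an optimal experiment for every law. Then every finite library has minimax regret at least $T^{1-O(1/\log\log T)}$, whatever private probes it contains. Regret is linear unless some experiment makes one exceptional posterior common knowledge. With two classes, all remaining libraries have regret $O(\sqrt T)$, so the rate $T^{2/3}$ never occurs. Probes built on the exceptional posterior attain the rate $T^{1-\Theta(1/\log\log T)}$ in an explicit game. Perturbing the library at a horizon-dependent scale gives regret $O(T^{2/3})$.

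## 1 INTRODUCTION

A platform must decide whether to broadcast the state of a service. It values some user groups more than others, but it measures only total usage. To learn what the broadcast is worth, it can occasionally pay to send test messages to selected groups. The mix of users within each group changes a little from day to day. We ask whether any finite set of test messages lets the platform make the right decision.

Anonymous (2027) introduced this problem with the same composition in every round. That paper shows that public feedback can force linear regret and that targeted contrasts can identify the composition locally. In its canonical game, a private policy has at most logarithmic regret at each population. One might expect the benefit of targeting to survive fluctuations at the usual cost of $\sqrt T$ or $T^{2/3}$. It does in the canonical game itself, where loads and values are affine in the composition.

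We show that this depends on both types having exactly the same curvature. Otherwise the value of a broadcast depends on the joint law of the class compositions, while each experiment reveals only finitely many one-dimensional marginals. We prove that no finite collection of experiments compensates at a polynomial rate. The obstruction is measured by the common variance $v(\gamma)$ of an experiment $\gamma$. Call a library *level* if one value of $v$ supplies an optimal experiment for every cohort law. Our contributions, for the quadratic game of Section 3 under Assumption 1, are the following.

1. **A lower bound for all finite libraries.** A library that is not level has linear minimax regret unless it makes one particular posterior common knowledge (Theorem 1). In every case its regret is at least $T^{1-C/\log\log T}$, even if each cohort is measured under all experiments at once (Theorem 2). Both bounds allow any number of classes and arbitrarily small fluctuations.
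2. **An exact criterion for two classes.** Level libraries have regret $0$ or $\Theta(\sqrt T)$ (Theorem 3). Hence regret $O(T^\alpha)$ for some $\alpha<1$ is possible exactly when the library is level. Adding probes that are never optimal cannot change this.
3. **Sharpness.** Arbitrarily small perturbations of the canonical game have a six-experiment library with minimax regret $T^{1-\Theta(1/\log\log T)}$ (Theorem 4). Libraries that change with the horizon achieve $O(T^{2/3})$ (Proposition 1).

## 2 Related Work

The closest work is Anonymous (2027), from which we take the protocol, the sender's objective, and the canonical parameters. Its linear lower bound for public signals uses two fixed populations that targeted probes distinguish. Our bounds allow arbitrary correlated private probes.

Online Bayesian persuasion allows receiver types to change over time (Castiglioni et al., 2020). Bernasconi et al. (2023) obtain $\widetilde O(\sqrt T)$ regret against adversarial types from a known finite set. Their receivers have no externalities, and the sender observes individual actions. Wager & Xu (2021) learn in equilibrium through small independent perturbations, an idea that Proposition 1 also uses.

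Finite partial monitoring has the four rates $0$, $\sqrt T$, $T^{2/3}$, and $T$ (Bartók et al., 2014). With infinitely many outcomes, every exponent in $[1/2,1]$ occurs (Lattimore, 2022). Our passage from indistinguishable laws to regret is standard in this literature. The new step is to produce such laws for every finite library that is not level.

Sums of univariate functions of given bivariate functions are studied in web geometry. We use the finite-dimensionality of their relations (Blaschke & Bol, 1938), the associated connection (Hénaut, 2004), and the principle that singularities follow level curves (Pirio, 2005). Lemma 3 is a dual form of these ideas, and we prove it in full. Moment matching and Hermite estimators come from functional estimation (Lepski et al., 1999; Cai & Low, 2011; Wu & Yang, 2020).

The common part of several signals is due to Gács & Körner (1973) and Aumann (1976). Samet (1998) relates it to conditional expectation operators. Rubinstein (1989) shows that equilibrium behavior can be discontinuous at common knowledge. In our game, behavior is continuous and only the learning rate jumps.

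## 3 Information Design with Fluctuating Populations

There are $G\ge2$ classes of nonatomic receivers, with masses $w_g>0$ summing to one. A composition $p=(x_1,\dots,x_G)$ lists the fraction of type $1$ in each class. The rest have type $0$. The state $\omega$ is uniform on $\{-1,1\}$. A receiver of type $\theta$ chooses $a\in\mathbb R$ and receives

$$a(b+s_\theta\omega)-\frac{a^2}{2\kappa_\theta}-\lambda aL,\qquad \kappa_\theta,\lambda>0,$$

where $L$ is the aggregate load. Appendix A.3 shows that the constraint $a\ge0$ is slack near the canonical example.

An experiment $\gamma$ draws a finite-valued message profile $M=(M_1,\dots,M_G)$ given $\omega$. Messages of probability zero are discarded. Class $g$ sees $M_g$ and produces the equilibrium load $X_g(M_g)$, which includes its mass, so $L=\sum_gX_g$. The sender's value is

$$V_p(\gamma)=\sum_g\rho_g\,\mathbb E[\omega X_g]-c_\gamma,$$

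with known weights $\rho_g$ and offsets $c_\gamma$. She observes $(\omega,M,Z)$, where $Z=L+\mathcal N(0,\tau^2)$ and $\tau>0$.

Fix a closed box $Q\subseteq[0,1]^G$ with nonempty interior. It may be arbitrarily small. In round $t$, the sender selects $\gamma_t$ from a finite library $\Gamma$ using past observations. A cohort $p_t$ is drawn independently from an unknown law $\mu$ on $Q$. Its members know $p_t$ and play the equilibrium. With $V_\mu=\int V_p\,d\mu$, the minimax regret is

$$R^\star(T)=\inf_\pi\sup_\mu\ \mathbb E^\pi_\mu\sum_{t=1}^T\Big(\max_{\gamma\in\Gamma}V_\mu(\gamma)-V_\mu(\gamma_t)\Big).$$

Point masses $\mu$ give the fixed-population problem. Constants below may depend on the game, $\Gamma$, and $Q$.

Define

$$\beta=\frac b\lambda,\qquad \sigma=\frac{\kappa_1s_1-\kappa_0s_0}{\lambda(\kappa_1-\kappa_0)},\qquad \eta=\frac{\kappa_0\kappa_1(s_0-s_1)}{\kappa_1-\kappa_0},\qquad \chi=\sigma-\eta .$$

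**Assumption 1** (Nondegeneracy)**.** *We have $\kappa_0\ne\kappa_1$ and $\chi\neq0$, and the weights $\rho_g$ are not all equal.*

We impose this assumption throughout. The condition $\chi\ne0$ says that the aggregate response to a broadcast depends on the composition. We use the affine coordinates

$$k_g=\lambda w_g\big((1-x_g)\kappa_0+x_g\kappa_1\big)>0,\qquad\text{and put}\qquad y=1+\sum_gk_g .$$

## 4 Common Knowledge and Sender Value

Fix an experiment and give functions of $(\omega,M)$ the inner product $\langle f,f'\rangle=\mathbb E[ff']$. Let $\mathcal H_g$ be the functions of $M_g$, with orthogonal projection $\Pi_g=\mathbb E[\,\cdot\mid M_g]$. The space $\mathcal C=\bigcap_g\mathcal H_g$ consists of the random variables whose values are common knowledge. Let $\mathcal D$ be its orthogonal complement in $\sum_g\mathcal H_g$.

The *common posterior* $\zeta$ is the projection of $\omega$ onto $\mathcal C$, and the *common variance* is

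$$v(\gamma)=\mathbb E[\zeta^2].$$

Public disclosure $F$ has $v=1$. No disclosure $N$ has $v=0$, as does disclosure $P_g$ to class $g$ alone.

**Lemma 1** (Equilibrium decomposition)**.** *Every experiment has a unique equilibrium. There are $L^\circ$ and $f'\in\mathcal D$, independent of $p$, such that, with $U'=(I+\sum_gk_g\Pi_g)^{-1}f'$,*

$$L=L^\circ-\frac{\beta+\chi\zeta}{y}-U', \tag{1}$$

$$V_p(\gamma)=\chi\,v(\gamma)\,\frac{\rho\cdot k}{y}+\sum_g\rho_gk_g\langle\Pi_g\omega,U'\rangle+\mathrm{const}. \tag{2}$$

*If $G=2$, the sum in (2) equals $\mathbb E[\psi_\gamma(M)L]+\mathrm{const}$ for a function $\psi_\gamma$ independent of $p$.*

Appendix A proves the lemma. The common part of the load depends only on the total $y$, whereas its contribution to value also depends on $\rho\cdot k$. That contribution cancels between experiments with equal common variance.

We call $\Gamma$ **level** if there is a number $v^\star$ such that every law $\mu$ on $Q$ has an optimal experiment with $v(\gamma)=v^\star$.

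The term $(\beta+\chi\zeta)/y$ in (1) vanishes at the *neutral posterior* $\zeta^\circ=-\beta/\chi$. We call $\Gamma$ **regular** if none of its experiments has $\zeta=\zeta^\circ$ with positive probability. If $|\beta|>|\chi|$, every library is regular.

## 5 Learning Complexity of Finite Libraries

**Theorem 1** (Linear regret despite private probes)**.** *Under Assumption 1, if a finite library is regular and not level, then $R^\star(T)=\Theta(T)$.*

The proof continues (1) and (2) beyond the feasible compositions. We let $k_1\to+\infty$ and the other $k_g\to-\infty$ while holding $y$ fixed. Every load of every experiment converges to a nonconstant function of $y$. The value diverges at a rate proportional to $v(\gamma)$.

A value difference with such a pole cannot be a finite sum of functions of individual loads. This obstruction is algebraic, so it also holds inside $Q$. There it yields a signed measure that changes the value difference and leaves the law of every load unchanged. Appendix B gives the details.

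A slightly weaker bound needs no regularity and permits much richer observations. Under *panel feedback*, the sender ends each round with an independent $\mathcal N(L^\gamma_{p_t}(M),\tau^2)$ reading for every $\gamma\in\Gamma$ and every profile $M$. She can simulate the ordinary transcript from these readings.

**Theorem 2** (Nearly linear regret without regularity)**.** *Under Assumption 1, if a finite library is not level, then there is $C$ such that, for all large $T$,*

$$R^\star(T)\ge T^{1-C/\log\log T}.$$

*The bound also holds under panel feedback.*

With two classes, the last part of Lemma 1 turns a level library into an ordinary bandit problem.

**Theorem 3** (Two-class criterion)**.** *Let $G=2$, let Assumption 1 hold, and let $\Gamma$ be finite. If one experiment is optimal for every $\mu$, then $R^\star(T)=0$. Otherwise,*

$$R^\star(T)=\begin{cases}\Theta(\sqrt T),&\Gamma\text{ level},\\ \Theta(T),&\Gamma\text{ regular and not level},\\ T^{1-O(1/\log\log T)},&\Gamma\text{ neither regular nor level}.\end{cases}$$

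Appendix C proves Theorems 2 and 3. In partial monitoring, costly but informative actions typically produce regret $T^{2/3}$. No two-class library has that rate here.

## 6 Canonical Game: Fragility and Sharpness

The canonical game of Anonymous (2027) has

$$G=2,\quad w_g=\tfrac12,\quad b=20,\quad\lambda=8,\quad(s_0,s_1)=(1,2),\quad\rho=(2,1),\quad(c_N,c_F)=(\tfrac14,\tfrac12),$$

and $\kappa_0=\kappa_1=1$. There, $V_p(F)-V_p(N)=(2x_1-x_2-\frac12)/6$. We change only $\kappa_1$, setting it to $\kappa>1$. Assumption 1 then holds, with

$$\chi=\frac{10\kappa-1}{8(\kappa-1)},\qquad \zeta^\circ=-\frac{20(\kappa-1)}{10\kappa-1}.$$

A *probe* is an experiment whose offset is large enough that it is never optimal.

**Corollary 1** (Probes cannot price disclosure)**.** *Let $(\frac12,\frac12)$ lie in the interior of $Q$, and let $\kappa>1$ be sufficiently close to one. Every library consisting of $N$, $F$, and finitely many probes has $R^\star(T)\ge T^{1-O(1/\log\log T)}$. If the probes are $P_1$ and $P_2$, then $R^\star(T)=\Theta(T)$.*

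*Proof.* By continuity in $\kappa$, each of $N$ and $F$ is uniquely optimal somewhere in $Q$. Their common variances differ, so the library is not level. The common posteriors of $N,F,P_1,P_2$ lie in $\{0,\pm1\}$, whereas $\zeta^\circ\in(-1,0)$. Apply Theorems 1 and 2. □

The probes $P_1,P_2$ identify every fixed composition in this game (Appendix D). At $\kappa=1$ they also handle fluctuations. Values then depend only on the mean composition, so exploring for $T^{2/3}$ rounds and committing gives regret $O(T^{2/3})$.

With the original offsets of Anonymous (2027), $P_1$ and $P_2$ dominate the public experiments. That library remains level for $\kappa$ near one, so its regret is $O(\sqrt T)$. Targeted signals thus remain useful as decisions, even where they fail as probes.

The next result shows that Theorem 2 cannot be improved in general and that Theorem 1 needs regularity.

**Theorem 4** (A library attaining the nearly linear rate)**.** *In the game above, let $1<\kappa<19/10$, and suppose $V_p(F)-V_p(N)$ takes both signs on $Q$. There are four probes such that the library consisting of them, $N$, and $F$ has*

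$$R^\star(T)=T^{1-\Theta(1/\log\log T)}$$

*under ordinary feedback.*

The probes announce the neutral posterior and then send weak private signals. The hidden part of the value of $F$ becomes a signed sum of four reciprocals of rescaled loads. Estimating their means through Gaussian noise gives the rate (Appendix D).

Finally, the lower bounds require the library to be fixed. Let $\gamma^\varepsilon$ follow $\gamma$ with probability $1-\varepsilon$. Otherwise it sends each class an independent, uniformly chosen message from that class's message set. It retains the offset $c_\gamma$.

**Proposition 1** (Horizon-dependent scrambling)**.** *For any game of Section 3 and any finite $\Gamma$, a sender using the experiments $\gamma^\varepsilon$ with $\varepsilon=T^{-1/3}$ can guarantee regret $O(T^{2/3})$ against the best experiment of $\Gamma$.*

## 7 Discussion

With a fixed population, a few targeted signals can make every experiment's value learnable. With fluctuating cohorts and unequal curvatures, a fixed finite library cannot compare experiments of different common variance at a polynomial rate. Scrambling works by removing common knowledge from the experiment being evaluated.

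The constants in our lower bounds depend on the library and may be very small when $Q$ is small. For three or more classes, we prove that levelness is necessary for regret $O(T^\alpha)$ with $\alpha<1$, but not that it is sufficient. Our proofs use rational equilibrium formulas and do not cover the logit benchmark of Anonymous (2027).

## A Equilibrium Derivations

### A.1 Proof of Lemma 1

A type-$\theta$ receiver in class $g$ plays $\kappa_\theta(b+s_\theta\Pi_g\omega-\lambda\Pi_gL)$. The definitions give $\kappa_\theta s_\theta=\sigma\lambda\kappa_\theta+\eta$ for both types. With $U=\beta+\sigma\omega-L$, the class load is therefore

$$X_g=k_g\Pi_gU+\eta w_g\Pi_g\omega. \tag{A.1}$$

Summing over classes gives

$$\Big(I+\sum_gk_g\Pi_g\Big)U=f,\qquad f=\beta+\sigma\omega-\eta\sum_gw_g\Pi_g\omega .$$

The operator is positive definite, so the equilibrium exists and is unique.

Each $\Pi_g$ is the identity on $\mathcal C$, preserves $\mathcal D$, and vanishes on $(\mathcal C\oplus\mathcal D)^\perp$. The $\mathcal C$-component of $f$ is $\beta+\chi\zeta$. Let $f'$ be its $\mathcal D$-component. The three components of $U$ are then $(\beta+\chi\zeta)/y$, $U'$, and a vector independent of $p$. This proves (1). Substituting into (A.1) and using $\langle\omega,\beta+\chi\zeta\rangle=\chi v(\gamma)$ proves (2).

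Now let $G=2$, and let $X_g'\in\mathcal H_g\cap\mathcal D$ be the $\mathcal D$-component of $X_g$. By (A.1), the sum in (2) equals $\sum_g\rho_g\langle\omega,X'_g\rangle$ up to a constant. Since $\mathcal H_1\cap\mathcal H_2\cap\mathcal D=\{0\}$, each $X'_g$ is a fixed linear function of $X_1'+X_2'$, which is the $\mathcal D$-component of $L$. Hence $\sum_g\rho_g\langle\omega,X'_g\rangle=\langle\psi_\gamma,L\rangle$ for a fixed $\psi_\gamma\in\mathcal D$. □

### A.2 Continuation beyond feasible compositions

Label the classes so that $\rho_1$ is largest. Put $\xi=(1,-\frac1{G-1},\dots,-\frac1{G-1})$, so that $\sum_g\xi_g=0$ and $\rho\cdot\xi>0$. Let $k^\circ$ represent an interior point of $Q$, with total $y^\circ$. Consider the plane

$$k(y,s)=k^\circ+(y-y^\circ)e_1+s\xi. \tag{A.2}$$

By Lemma 1, loads and values on this plane are rational functions of $(y,s)$.

**Lemma 2** (Bounded loads and divergent values)**.** *With $r=1/s$, every experiment satisfies*

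$$L=L^\circ-\frac{\beta+\chi\zeta}{y}+r\,E_1(y,r),\qquad V(\gamma)=\frac{\chi(\rho\cdot\xi)\,v(\gamma)}{y\,r}+E_2(y,r),$$

*where $E_1,E_2$ are rational and analytic near every $(y,0)$ with $y\neq0$.*

*Proof.* Let $P$ be the average of $\Pi_2,\dots,\Pi_G$. We claim that $A=\sum_g\xi_g\Pi_g=\Pi_1-P$ is invertible on $\mathcal D$. Suppose $h\in\mathcal D$ and $\Pi_1h=Ph$. Write $h_1=\Pi_1h$ and $h_2=h-h_1$. Taking the inner product with $h_1-h_2$ gives

$$\langle h_1,(I-P)h_1\rangle+\langle h_2,Ph_2\rangle=0 .$$

Both terms are nonnegative, so both vanish. Thus $h_1$ lies in every $\mathcal H_g$, and $h_2$ is orthogonal to every $\mathcal H_g$. Both are orthogonal to $\mathcal D$, so $h=0$.

On the plane, $I+\sum_gk_g\Pi_g=sA+B(y)$ with $B$ affine in $y$. Hence $U'=r(A+rB(y))^{-1}f'$. It follows that $U'/r$ and $k_gU'$ are analytic near $r=0$. Substitute into (1) and (2). □

### A.3 Nonnegative actions

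Let $G=2$, $h_g=\sigma k_g+\eta w_g$, and $\widetilde X_g=X_g-\mathbb EX_g$. The number $h_g$ is $w_g$ times the class mean of $\kappa_\theta s_\theta$, so it is also defined when $\kappa_0=\kappa_1$. Equation (A.1) gives

$$(1+k_g)\widetilde X_g=h_g\Pi_g\omega-k_g\Pi_g\widetilde X_{3-g}. \tag{A.3}$$

Applying this to the class with the larger sup norm shows that $\|\widetilde X_g\|_\infty\le\bar h:=\max_g|h_g|$. Also, $b-\lambda\mathbb EL=b/y$ and $\Pi_gL-\mathbb EL=(h_g\Pi_g\omega+\Pi_g\widetilde X_{3-g})/(1+k_g)$. Every action, divided by $\kappa_\theta$, is therefore at least

$$\frac by-\Big|s_\theta-\frac{\lambda h_g}{1+k_g}\Big|-\frac{\lambda\bar h}{1+k_g}.$$

In the canonical game at $p=(\frac12,\frac12)$, this is at least $\frac{20}9-\frac45-\frac65>0$. The bound does not involve the experiment. Thus all experiments have positive actions when $\kappa$ is near one and $Q$ is near $(\frac12,\frac12)$.

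Imposing $a\ge0$ creates no other equilibrium. Best responses decrease in the expected load, so the difference of two equilibria satisfies $\mathbb E[(\delta L)^2]=\sum_g\mathbb E[\delta X_g\,\Pi_g\delta L]\le0$. Corollary 1 therefore holds under this constraint for small $Q$.

## B Proof of Theorem 1

### B.1 A perturbation invisible to every load

**Lemma 3** (Invisible perturbation)**.** *Let $\ell_1,\dots,\ell_J,\Phi$ be real rational functions of $(y,r)$. Suppose that, for all $y$ in an open interval, the $\ell_j$ and $r\Phi$ are analytic near $(y,0)$, with $\partial_y\ell_j(y,0)\ne0$ and $(r\Phi)(y,0)\ne0$. Then every nonempty open subset of $\mathbb R^2$ contains the support of a smooth, compactly supported function $f$, away from all poles, such that*

$$\int\Phi f\ne0,\qquad\int\varphi(\ell_j)\,f=0\quad\text{for every } j \text{ and every bounded measurable }\varphi .$$

*Proof.* If $d\ell_i\wedge d\ell_j\equiv0$, then $\ell_i$ is a function of $\ell_j$ near any generic point. We will support $f$ near such a point, so we may discard $\ell_i$. Assume therefore that the slopes $\partial_r\ell_j/\partial_y\ell_j$ are distinct elements of the field $\mathbb K=\mathbb R(y,r)$.

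**Step 1: a linear system.** For a multi-index $\alpha\ne0$, the chain rule gives

$$\partial^\alpha[\varphi(\ell_j)]=\sum_{i=1}^{|\alpha|}B^j_{\alpha,i}\,\varphi^{(i)}(\ell_j),\qquad B^j_{\alpha,i}\in\mathbb K .$$

Set $B^j_{\alpha,i}=0$ outside this range of $i$. For $a\in\{y,r\}$,

$$B^j_{\alpha+e_a,i}=\partial_aB^j_{\alpha,i}+B^j_{\alpha,i-1}\partial_a\ell_j,\qquad B^j_{\alpha,|\alpha|}=(\partial_y\ell_j)^{\alpha_y}(\partial_r\ell_j)^{\alpha_r}. \tag{B.1}$$

Consider the equations

$$\sum_{j,i}B^j_{\alpha,i}\,c_{j,i}=\partial^\alpha\Phi,\qquad1\le|\alpha|\le n, \tag{B.2}$$

in unknowns $c_{j,i}\in\mathbb K$ with $1\le i\le n$.

Suppose they are inconsistent for some $n$. Then a $\mathbb K$-linear combination of the equations has zero left side and nonzero right side. Clearing denominators gives an operator $\mathsf D=\sum_\alpha q_\alpha\partial^\alpha$ with polynomial coefficients. It annihilates every smooth $\varphi(\ell_j)$, and $\mathsf D\Phi\not\equiv0$.

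Take a nonnegative bump function $\phi$ on a small disc in the given open set, avoiding all poles and the zeros of $\mathsf D\Phi$. Let $f=\mathsf D^*\phi$, where $\mathsf D^*$ is the formal adjoint. Integration by parts gives $\int\Phi f\ne0$. It also shows that the image of the measure $f\,dy\,dr$ under $\ell_j$ annihilates all smooth functions, so this image is zero.

It remains to exclude the case in which (B.2) is consistent for every $n$. Assume that it is.

**Step 2: finite dimension.** For $n>J$, the coefficients of $c_{1,n},\dots,c_{J,n}$ in the equations with $|\alpha|=n$ form a scaled Vandermonde matrix of rank $J$. Truncation from solutions of order $n$ to solutions of order $n-1$ is thus injective. The dimensions of these nonempty affine spaces eventually stabilize, and truncation then becomes bijective.

Consequently, the infinite system has a solution $c^0$, and its homogeneous solutions have a finite basis $c^1,\dots,c^d$ over $\mathbb K$. Since $\Phi$ is nonconstant, $c^0,\dots,c^d$ are linearly independent.

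**Step 3: a flat connection.** On arrays $c$, define

$$(\nabla_ac)_{j,i}=\partial_ac_{j,i}-c_{j,i+1}\,\partial_a\ell_j .$$

Direct expansion gives $\nabla_y\nabla_r=\nabla_r\nabla_y$. Differentiate the equation indexed by $\alpha$, and subtract the equation indexed by $\alpha+e_a$. By (B.1), the result says that $\nabla_a$ maps both solutions and homogeneous solutions to homogeneous solutions.

Hence there are square matrices $\Omega_y,\Omega_r$ over $\mathbb K$, indexed by $0,\dots,d$ and with row $0$ equal to zero, such that

$$\nabla_a\sum_lz_lc^l=\sum_l(\partial_az+\Omega_az)_l\,c^l .$$

Commutation and linear independence give $\partial_y\Omega_r-\partial_r\Omega_y+[\Omega_y,\Omega_r]=0$.

**Step 4: the pole.** Every nonzero polynomial has the form $r^mq(y,r)$ with $q(\cdot,0)\not\equiv0$. We can therefore choose $y_0$ in the given interval and a rectangle

$$\mathcal R=(y_0-\delta,y_0+\delta)\times(0,\delta)$$

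that contains no pole of $\Phi$, of the $\Omega_a$, or of the finitely many entries $c^l_{j,1},c^l_{j,2}$. Shrink it so that each $\ell_j$ is analytic, with $\partial_y\ell_j\neq0$, on its closure.

The identity in Step 3 is the Frobenius integrability condition for the linear system $\partial_az+\Omega_az=0$. This system thus has a smooth solution on $\mathcal R$ with $z_0\equiv1$. Put $g_j=\sum_lz_lc^l_{j,1}$. Then

$$dg_j=\Big(\sum_lz_lc^l_{j,2}\Big)d\ell_j,\qquad d\Phi=\sum_jg_j\,d\ell_j . \tag{B.3}$$

The first identity makes $g_j$ constant along the level curves of $\ell_j$. These curves have bounded slope $dy/dr$. For a small fixed $r_1>0$, the curve through $(y_0,r)$ with $0<r\le r_1$ therefore stays in $\mathcal R$ until it meets the compact segment $\{|y-y_0|\le\delta/2,\ r=r_1\}$.

So $g_j(y_0,r)$ is bounded as $r\downarrow0$. By (B.3), so is $\partial_r\Phi(y_0,r)$. This contradicts $(r\Phi)(y_0,0)\ne0$. □

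### B.2 From perturbations to regret

Write $\|\nu\|=|\nu|(Q)$ for a signed measure on $Q$, and use the same norm for signed measures on observations.

**Lemma 4** (Ties)**.** *Partition $\Gamma$ into groups, and suppose that each group contains no optimal experiment for some law. There is $\varepsilon_0\in(0,1)$ such that, for every law $\mu'$, some law $\mu_0\ge\varepsilon_0\mu'$ has optimal experiments in two different groups.*

*Proof.* Choose a law $\mu_i$ at which group $i$ has no optimum. Values are bounded. For small $\varepsilon_0$, group $i$ therefore has no optimum at $(1-\varepsilon_0)\mu_i+\varepsilon_0\mu'$, whatever $\mu'$ is. Consider the simplex of mixtures of these laws. The sets on which the individual groups contain an optimum are closed and proper, and they cover the simplex. By connectedness, two of them intersect. □

Suppose $\gamma,\gamma'$ are both optimal at $\mu_0$, and $\mu_\pm=\mu_0\pm\varepsilon\nu$ are probability laws. Let $\Delta_\pm$ denote the gaps under $\mu_\pm$. Every $\gamma''\in\Gamma$ satisfies

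$$\Delta_+(\gamma'')+\Delta_-(\gamma'')\ge V_{\mu_+}(\gamma)+V_{\mu_-}(\gamma')-2V_{\mu_0}(\gamma'')\ge\varepsilon\!\int\!\big(V_p(\gamma)-V_p(\gamma')\big)d\nu=:\Delta .$$

Suppose also that $\Delta>0$ and that the two history laws are within total variation distance $1/2$ under every policy. Then the two laws of each $\gamma_t$ overlap in mass at least $1/2$. Summing over rounds and averaging over the two signs gives

$$R^\star(T)\ge\Delta T/4. \tag{B.4}$$

**Lemma 5** (Reduction)**.** *If $\Gamma$ is not level, there is $c>0$ such that the following holds for all $T$ and $\delta>0$, under ordinary or panel feedback. Suppose every pair with $v(\gamma)\ne v(\gamma')$ has a signed measure $\nu$ on $Q$ with*

$$\nu(Q)=0,\qquad\|\nu\|=1,\qquad\Big|\int\big(V_p(\gamma)-V_p(\gamma')\big)d\nu\Big|\ge\delta,\qquad\Big\|\int\mathsf K_p\,d\nu\Big\|\le\frac1{2T}$$

*for every available one-round observation kernel $\mathsf K_p$. Then $R^\star(T)\ge c\delta T$.*

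*Proof.* Group the experiments by $v$, and apply Lemma 4 to the average $\mu'$ of the measures $|\nu|$. Take the measure $\nu$ belonging to the resulting tied pair, with its sign chosen to make the integral positive. For $\varepsilon=\varepsilon_0/|\Gamma|^2$, both $\mu_0\pm\varepsilon\nu$ are probability laws. Their one-round observation laws are within total variation distance $1/(2T)$. Coupling round by round puts the histories within distance $1/2$, and (B.4) applies. □

### B.3 Completion of the proof

Fix a pair with $v(\gamma)\ne v(\gamma')$. On the plane (A.2), with $r=1/s$, let $\Phi=V(\gamma)-V(\gamma')$. Let the $\ell_j$ list the loads at all profiles of all experiments in $\Gamma$. Lemma 2 gives $(r\Phi)(y,0)\ne0$ for $y>0$. It also gives $\partial_y\ell_j(y,0)=(\beta+\chi\zeta)/y^2$, which is nonzero by regularity.

Apply Lemma 3 to the nonempty open set of $(y,r)$ representing interior points of $Q$. Transfer $f\,dy\,dr$ to $Q$ and normalize it to obtain $\nu$. Its image under every load is zero, and in particular $\nu(Q)=0$.

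The law of $(\omega,M)$ does not involve $p$, and the conditional law of $Z$ involves $p$ only through one load. Hence $\int\mathsf K_p\,d\nu=0$ for every experiment. Lemma 5 applies with $\delta$ independent of $T$. The matching upper bound holds because values are bounded. □

## C Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

**Step 1: matching moments.** Restrict (A.2) to $y=y^\circ$ and $s\in[0,\bar s]$, with $\bar s>0$ small enough to stay in $Q$. Let $q(s)$ be the monic polynomial proportional to the product, over $\Gamma$, of the determinants of $sA+B(y^\circ)$ on $\mathcal D$. Let $m$ be its degree. Positive definiteness shows that $q$ has no zero on $[0,\bar s]$.

Each load and each value becomes a polynomial after multiplication by $q$. By Lemma 2, $qL$ has degree at most $m$. Likewise, $qV(\gamma)=\alpha v(\gamma)s^{m+1}$ plus terms of lower degree, where $\alpha=\chi(\rho\cdot\xi)/y^\circ\ne0$.

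For $n\ge1$, set $d=mn+1$ and $s_i=i\bar s/d$, and define

$$\widetilde\nu=\sum_{i=0}^d(-1)^{d-i}\binom di\,q(s_i)^n\,\delta_{s_i}.$$

The integral of a function $h$ against $\widetilde\nu$ is a $d$th finite difference of $q^nh$. If $h$ is a polynomial of total degree at most $n$ in the loads, then $q^nh$ is a polynomial of degree below $d$, and the integral vanishes. On the other hand,

$$\int V(\gamma)\,d\widetilde\nu=\alpha\,v(\gamma)\,d!\,(\bar s/d)^d,\qquad\|\widetilde\nu\|\le2^d\max_{[0,\bar s]}|q|^n .$$

Let $\nu=\widetilde\nu/\|\widetilde\nu\|$. Since $d!\ge(d/e)^d$, this measure separates every pair with different common variances by at least $\delta=e^{-C_1n}$.

**Step 2: indistinguishability.** Let $\Lambda(p)$ be the vector of all loads divided by $\tau$, and let $|\Lambda|\le R$ on $Q$. After scaling, panel feedback has law $\mathsf K_p=\mathcal N(\Lambda(p),I)$. Bound the $L^1$ norm of the density of $\int\mathsf K_p\,d\nu$ with respect to $\mathcal N(0,I)$ by its $L^2$ norm. This gives

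$$\Big\|\int\mathsf K_p\,d\nu\Big\|^2\le\iint e^{\Lambda(p)\cdot\Lambda(p')}\,d\nu(p)\,d\nu(p')\le\sum_{i>n}\frac{R^{2i}}{i!}\le\frac{e^{R^2}R^{2n+2}}{(n+1)!},$$

because the terms of degree at most $n$ in the exponential series integrate to zero.

For $n=\lceil3\log T/\log\log T\rceil$, the right side is $T^{-3+o(1)}$. Lemma 5 gives $R^\star(T)\ge cTe^{-C_1n}$ for large $T$, as required. □

### C.2 Proof of Theorem 3

Theorems 1 and 2 cover libraries that are not level. Suppose $\Gamma$ is level, with value $v^\star$.

**Upper bound.** Use only experiments with $v(\gamma)=v^\star$. By Lemma 1, there are known constants $c'_\gamma$ such that the observable $\psi_\gamma(M)Z+c'_\gamma$ has mean

$$V_\mu(\gamma)-\chi v^\star\int\frac{\rho\cdot k}{y}\,d\mu .$$

The subtracted term is the same for all these experiments. The observables are independent across plays and sub-Gaussian uniformly in $\mu$.

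The MOSS policy has regret at most $39\sqrt{Kn}+\sum_i\Delta_i$ over $n$ rounds of a $K$-armed $1$-sub-Gaussian bandit with gaps $\Delta_i$ (Audibert & Bubeck, 2009; Lattimore & Szepesvári, 2020, Theorem 9.1). After rescaling, it gives $R^\star(T)=O(\sqrt T)$.

**Lower bound.** Suppose no experiment is always optimal. Group together experiments with identical value functions on $Q$, and apply Lemma 4 with $\mu'$ uniform. We obtain a law $\mu_0$ of full support and two optimal experiments whose value difference $h$ is not identically zero. Thus $\int h\,d\mu_0=0$ and $\int h^2d\mu_0>0$.

Take $\mu_\pm=(1\pm\varepsilon h)\mu_0$ with $\varepsilon=c/\sqrt T$. Their KL divergence is $O(\varepsilon^2)$. For small $c$, Pinsker's inequality puts the histories within distance $1/2$, even if the cohorts are observed. Equation (B.4) gives $R^\star(T)=\Omega(\sqrt T)$. □

## D Proof of Theorem 4

Theorem 2 gives the lower bound for any choice of probes. For the upper bound, put

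$$u_g=\frac{k_g}{1+k_g},\qquad u=u_1u_2,\qquad\bar\eta=\frac\eta2=\frac{-4\kappa}{8(\kappa-1)},\qquad m=\sigma-\bar\eta=\frac{6\kappa-1}{8(\kappa-1)} .$$

Then $D=m^2-\bar\eta^2/2$ is positive, and $a_g:=h_g/(1+k_g)=\bar\eta+mu_g$. By (A.3), the load under $P_g$ has slope $a_g$ in the state. In particular, $P_1$ and $P_2$ identify a fixed composition.

**Step 1: the neutral event.** Since $1<\kappa<19/10$, we have $\zeta^\circ\in(-1,0)$. Each probe publicly announces an event $E$ with probability $1/(1-\zeta^\circ)$ and $\mathbb E[\omega\mid E]=\zeta^\circ$. Outside $E$, the state is $+1$ and is announced. This is consistent with the uniform prior.

On $E$, write $\Pi_g\omega=\zeta^\circ+\widehat\zeta_g$ and $X_g=\bar\eta\zeta^\circ+\widehat X_g$. Because $\beta+\chi\zeta^\circ=0$, equation (A.1) becomes

$$\widehat X_g=a_g\widehat\zeta_g-u_g\Pi_g\widehat X_{3-g},\qquad L=\eta\zeta^\circ+\widehat X_1+\widehat X_2 . \tag{D.1}$$

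**Step 2: private signals.** Conditional on $E$, draw independent fair signs $\phi,\phi'$ and an independent fair bit $e$. Fix $\varepsilon>0$ small enough that the conditional means below lie in $[-1,1]$.

In the first probe, class 2 sees $\phi'$, class 1 sees nothing further, and $\mathbb E[\omega\mid E,\phi']=\zeta^\circ+\varepsilon\phi'$. At $\phi'=1$, the load is a known constant plus $\varepsilon mu_2$.

In the second probe, class 1 sees $e\phi$, class 2 sees $(\phi,\phi')$, and

$$\mathbb E[\omega\mid E,e,\phi,\phi']=\zeta^\circ+\varepsilon\Big[\big(\bar\eta e+(2m-\bar\eta)(1-e)\big)\phi-\frac{2D}m\phi'\Big].$$

Thus $\widehat\zeta_1=\varepsilon\bar\eta e\phi$ and $\widehat\zeta_2=\varepsilon(m\phi-2D\phi'/m)$. We have $\Pi_1\phi=e\phi$, $\Pi_1\phi'=0$, and $\Pi_2(e\phi)=\phi/2$. Hence (D.1) is solved by $\widehat X_1=\varepsilon\alpha_1e\phi$ and $\widehat X_2=\varepsilon(\alpha_2\phi+\alpha_3\phi')$, where

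$$\alpha_1=\bar\eta a_1-u_1\alpha_2,\qquad\alpha_2=ma_2-\tfrac12u_2\alpha_1,\qquad\alpha_3=-2Da_2/m .$$

Eliminating $\alpha_1$ gives $\alpha_2=m\bar\eta+Du_2/(1-u/2)$. At the profile with $e=0$ and $\phi=\phi'=1$, the load is $\eta\zeta^\circ+\varepsilon(\alpha_2+\alpha_3)$. This equals a known constant minus $\varepsilon DW_2$, where

$$W_g=\frac{u_g(1-u)}{1-u/2}.$$

Exchanging the classes gives two more probes, which measure $u_1$ and $W_1$.

**Step 3: the value of disclosure.** We have $1/W_2-1/u_2=u_1/(2(1-u))$, and symmetrically for the other class. Therefore

$$\frac{k_1-k_2}{y}=\frac{u_1-u_2}{1-u}=2\Big(\frac1{W_2}-\frac1{u_2}-\frac1{W_1}+\frac1{u_1}\Big).$$

For $N$ and $F$, the space $\mathcal D$ is zero. The load under $N$ is $L^N=\beta(k_1+k_2)/y$. Equation (2) now gives

$$V_p(F)-V_p(N)=\mathrm{const}+\chi\Big(\frac{3L^N}{2\beta}+\frac1{W_2}-\frac1{u_2}-\frac1{W_1}+\frac1{u_1}\Big). \tag{D.2}$$

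**Step 4: estimation.** Let $W$ be one of $u_1,u_2,W_1,W_2$. On $Q$ it takes values in $[w_0,1]$ for some $w_0>0$. Its designated profile has a known probability $\pi_0>0$ and is independent of the cohort. At that profile, a known affine transformation of $Z$ equals $Z'=1-W+\tau'\mathsf g$, where $\mathsf g$ is standard normal and $\tau'$ is known.

Define the real Hermite polynomials $H_j(z)=\mathbb E(z+\mathrm i\tau'\mathsf g')^j$, with $\mathsf g'$ another standard normal. Rotation invariance of $\mathsf g+\mathrm i\mathsf g'$ gives $\mathbb E[H_j(Z')\mid W]=(1-W)^j$. For $j<n$, Jensen's inequality gives

$$\mathbb EH_j(Z')^2\le\mathbb E\big(1+\tau'|\mathsf g+\mathrm i\mathsf g'|\big)^{2n}\le(C_2n)^n .$$

Use the statistic $\pi_0^{-1}\sum_{j<n}H_j(Z')$ at the designated profile, and zero at other profiles. It estimates $\int W^{-1}d\mu$ with bias at most $(1-w_0)^n/w_0$ and variance at most $n^2(C_2n)^n/\pi_0$.

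Play $N$ and each probe $\lceil\sqrt T\rceil$ times, and take $n=\lfloor\log T/(4\log\log T)\rfloor$. The sample means then have variance at most $T^{-1/4+o(1)}$. By (D.2), they estimate $V_\mu(F)-V_\mu(N)$ with expected absolute error at most $T^{-c/\log\log T}$ for large $T$, uniformly in $\mu$.

Commit to $F$ or $N$ according to the estimated sign. The gap of the chosen experiment is at most the estimation error. The regret is therefore at most $O(\sqrt T)+T^{1-c/\log\log T}$. □

## E Proof of Proposition 1

The equations (A.1) form a linear system in the numbers $X_g(m)$. Under $\gamma^\varepsilon$, its coefficients are conditional probabilities and means given one class's message, and they are smooth in $\varepsilon$ near zero. At $\varepsilon=0$, the system is nonsingular for every $p\in Q$. Uniformly on $Q$, we therefore have $X^\varepsilon_g=X_g+O(\varepsilon)$ and $V_p(\gamma^\varepsilon)=V_p(\gamma)+O(\varepsilon)$.

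Let class $g$ have $n_g$ messages under $\gamma$, and define

$$\psi(M)=\sum_g\psi_g(M_g),\qquad\psi_g(m)=\rho_gn_g\,\mathbb E_\gamma[\omega\mathbf 1\{M_g=m\}].$$

In a scrambled round the messages are independent and uniform, and each $\psi_g(M_g)$ has mean zero. Cross terms in $\psi(M)L$ thus have mean zero. In such a round,

$$\mathbb E[\psi(M)Z\mid p]-c_\gamma=\sum_g\rho_g\,\mathbb E_\gamma[\omega X^\varepsilon_g(M_g)]-c_\gamma=V_p(\gamma)+O(\varepsilon).$$

The sender draws the scrambling coin, so she knows which rounds are scrambled. Run MOSS for $n=\lceil2\varepsilon T\rceil$ pulls. One pull of $\gamma$ plays $\gamma^\varepsilon$ up to and including the next scrambled round, and returns that round's $\psi(M)Z-c_\gamma$.

The length of a pull has mean $1/\varepsilon$ and is independent of the chosen arm and the past. By a Chernoff bound, the pulls cover all $T$ rounds except with probability at most $e^{-\varepsilon T/3}$. The regret against $\Gamma$ is therefore

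$$O\Big(\varepsilon T+\frac{\sqrt n+\varepsilon n}{\varepsilon}+Te^{-\varepsilon T/3}\Big),$$

which is $O(T^{2/3})$ for $\varepsilon=T^{-1/3}$. □
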